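# A short convergence proof for Bregman operator splitting with variable stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short convergence proof for BOSVS, the algorithm of Chen, Hager, Yashtini, Ye, and Zhang for minimizing $\phi(Bu)+\frac12\|Au-f\|^2$ with $\phi$ convex and finite. After a change of variables, an iteration is one forward-backward step with a diagonal metric and a skew coupling, and the line search compares the linearization error with the length of this step. A single inner product then gives the basic estimate. If a minimizer exists and the stepsize parameter $\delta_k$ does not tend to infinity, the iterates converge to a solution and a multiplier. The condition on $\delta_k$ is absent from the original statement, and a scalar example shows that it cannot be omitted for the algorithm as printed. It holds automatically for the safeguarded Barzilai-Borwein initial step once the safeguard is amended as in later work of Hager and Zhang. The proof also extends the range of the line search parameter $\sigma$ from $(0,1)$ to $(0,2)$.

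**Keywords** Bregman operator splitting · Variable stepsize · Forward-backward splitting · Nonmonotone line search · Convergence analysis

## 1 Introduction

Total variation image reconstruction leads to problems of the form

$$
\min_{u\in\mathbb C^N}\ \phi(Bu)+H(u),\qquad H(u)=\tfrac12\|Au-f\|^2, \tag{1.1}
$$

where $A\in\mathbb C^{M\times N}$, $f\in\mathbb C^M$, the map $B:\mathbb C^N\to\mathbb C^{d\times N}$ is linear, and $\phi:\mathbb C^{d\times N}\to\mathbb R$ is convex, hence continuous. Splitting methods work with the equivalent problem

$$
\min_{u,w}\ \phi(w)+H(u)\quad\text{subject to}\quad w=Bu, \tag{1.2}
$$

whose first-order optimality conditions, with multiplier $b$, are

$$
\nabla H(u)+B^*b=0,\qquad w=Bu,\qquad b\in\partial\phi(w). \tag{1.3}
$$

Bregman operator splitting applies the alternating direction method of multipliers (ADMM) to (1.2), with the Hessian $A^*A$ replaced by $\delta I$. Zhang, Burger, and Osher [15] proved convergence for fixed $\delta>\|A\|^2$. Chen, Hager, Yashtini, Ye, and Zhang [4] introduced BOSVS, in which $\delta=\delta_k$ comes from a nonmonotone line search started at a Barzilai-Borwein (BB) value [1]. Their main result [4, Theorem 3.4] states that the iterates $(u^k,w^k,b^k)$ converge to a solution of (1.3) whenever (1.1) has a solution. An ergodic rate was obtained in [9], and multiblock variants with a different line search were analyzed in [10].

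The proof in [4] derives an error identity for each of $u$, $w$, and $b$, and then combines the three. We work instead with

$$
x^k=(u^k,\ w^k+\rho^{-1}b^k,\ w^{k-1}),
$$

where $\rho$ is the penalty parameter. In these variables the coupling between the updates is a skew operator, so all cross terms vanish at once. Moreover, the two positive terms in the line search are components of the squared step from $x^k$ to $x^{k+1}$. The change of variables draws on proximal point interpretations of ADMM [2, 6, 7, 14], which are discussed in Sect. 4.

The statement in [4] needs one correction. Its proof relies on [4, Lemma 3.2(II)], which asserts that a lower bound $\delta_{\min}$ for $\delta_k$ is raised only finitely often. For the algorithm as printed, both this assertion and the theorem can fail (Example 5.1). We prove the full conclusion of the theorem for every run in which the assertion holds; these are exactly the runs in which $\delta_k\not\to\infty$. With the amended safeguard of [10] and the BB initial step, every run is of this kind.

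### 1.1 Outline of the paper

Section 2 states the algorithm, and Sect. 3 contains the complete proof. Section 4 relates the proof to earlier analyses. Two examples in Sect. 5 show the need for the restrictions on $\delta_k$ and $\sigma$, and Sect. 6 concludes.

### 1.2 Notation

Complex spaces are regarded as real Euclidean spaces, with $\langle\cdot,\cdot\rangle$ the real part of the usual inner product. Adjoints, gradients, and subgradients refer to this inner product; thus $\nabla H(u)=A^*(Au-f)$.

From convex analysis we use the sum and chain rules [13, Theorems 23.8 and 23.9]: if $g$ and $h$ are finite convex functions, $h$ is differentiable, and $L$ is linear, then

$$
\partial(g\circ L+h)(u)=L^*\partial g(Lu)+\nabla h(u).
$$

In particular, $u$ solves (1.1) if and only if (1.3) holds for some $w$ and $b$. We also use monotonicity: $\langle s-\bar s,w-\bar w\rangle\ge0$ for $s\in\partial\phi(w)$ and $\bar s\in\partial\phi(\bar w)$. This follows by adding the two subgradient inequalities.

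## 2 The algorithm

Figure 1 shows the algorithm of [4] without its stopping test. We allow $\sigma\in(0,2)$, while [4] takes $\sigma\in(0,1)$.

> **Parameters:** $\tau,\eta,C>1$; $\beta,\rho,\delta_{\min}>0$; $\sigma\in(0,2)$; weights $0\le\bar\eta_k\le(1-1/k)^2$.
>
> Start from any $(u^1,w^1,b^1)$, with $\delta_0=1$ and $Q_1=0$. For $k=1,2,\dots$:
>
> **Step 1.** Pick a trial value $\delta_{0,k}\ge\delta_{\min}$.
>
> **Step 2.** Try $\delta_k=\eta^j\delta_{0,k}$ for $j=0,1,\dots$, and accept the first value for which $Q_{k+1}\ge-C/k^2$, where
> $$
> \begin{aligned}
> u^{k+1}&=\arg\min_u\big\{\delta_k\|u-u^k+\delta_k^{-1}\nabla H(u^k)\|^2+\rho\|Bu-w^k+\rho^{-1}b^k\|^2\big\},\\
> \Delta_k&=\sigma\big(\delta_k\|u^{k+1}-u^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\big)-\|A(u^{k+1}-u^k)\|^2,\\
> Q_{k+1}&=\bar\eta_kQ_k+\Delta_k.
> \end{aligned}
> $$
>
> **Step 3.** Multiply $\delta_{\min}$ by $\tau$ if $\delta_k>\delta_{k-1}$.
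>
> **Step 4.** $w^{k+1}=\arg\min_w\big\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-\rho^{-1}b^k\|^2+\frac\beta2\|w-w^k\|^2\big\}$.
>
> **Step 5.** $b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1})$.

**Fig. 1** BOSVS

Both subproblems are strongly convex and have unique solutions. The safeguarded BB choice in Step 1 is

$$
\delta_{0,k}=\max\left\{\delta_{\min},\ \frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}\right\}, \tag{2.1}
$$

where we read the quotient as zero if it is undefined. With $\Lambda=\|A\|^2$, this choice satisfies

$$
\delta_{0,k}\le\max\{\delta_{\min},\Lambda\}\quad\text{for all $k$, with $\Lambda$ independent of $k$.} \tag{2.2}
$$

Here $\delta_{\min}$ always denotes the current value.

In Step 3, raising $\delta_{\min}$ can itself force $\delta_{k+1}>\delta_k$, which triggers another raise. The following amendment, taken from Hager and Zhang [10, Algorithm 3.1], prevents this.

> **Step 3′.** Multiply $\delta_{\min}$ by $\tau$ if $\delta_k>\max\{\delta_{k-1},\delta_{\min}\}$.

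Unless stated otherwise, the analysis applies to both versions of the safeguard.

## 3 Convergence analysis

We begin with the stepsizes, reasoning as in [4, 10].

**Lemma 3.1**

(I) *Step 2 accepts any trial value $\delta_k\ge\|A\|^2/\sigma$. In particular, the line search terminates.*

(II) *If $\delta_{\min}$ is raised infinitely often, then $\delta_k\to\infty$. Otherwise, $\delta_k$ is eventually nonincreasing.*

(III) *Under Step 3′ and (2.2), $\delta_{\min}$ is raised only finitely often.*

*Proof* (I) Such a value gives $\Delta_k\ge0$, so $Q_{k+1}\ge\bar\eta_kQ_k\ge-C/k^2$. The last inequality uses $Q_1=0$ if $k=1$, and $Q_k\ge-C/(k-1)^2$ if $k>1$.

(II) The first claim holds since $\delta_k\ge\delta_{\min}$ and $\tau>1$. Once $\delta_{\min}$ stays fixed, either safeguard gives $\delta_k\le\max\{\delta_{k-1},\delta_{\min}\}=\delta_{k-1}$ for large $k$.

(III) If $\delta_{\min}$ ever exceeds $\max\{\Lambda,\|A\|^2/\sigma\}$, then (2.2) and (I) give $\delta_k=\delta_{\min}$, and Step 3′ makes no further change. □

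Next we rewrite the iteration. For $k\ge2$, set

$$
v^k=w^k+\rho^{-1}b^k,\qquad x^k=(u^k,v^k,w^{k-1}),\qquad D_k=\operatorname{diag}(\delta_kI,\rho I,\beta I),
$$

and write $\|x\|_k^2=\langle x,D_kx\rangle$. Define the linear map

$$
S(u,v,w)=\rho\,\big(B^*(v-w),\ \ w-Bu,\ \ Bu-v\big).
$$

It is skew, that is, $\langle Sx,x\rangle=0$ for all $x$, because

$$
\langle v-w,Bu\rangle+\langle w-Bu,v\rangle+\langle Bu-v,w\rangle=0.
$$

Call $\bar x=(\bar u,\bar v,\bar w)$ *stationary* if

$$
0=S\bar x+\big(\nabla H(\bar u),0,\bar s\big)\quad\text{for some }\bar s\in\partial\phi(\bar w). \tag{3.1}
$$

Read componentwise, (3.1) says precisely that $(\bar u,\bar w,\bar b)$ satisfies (1.3) with $\bar b=\rho(\bar v-\bar w)$.

**Lemma 3.2** *For each $k\ge2$, there is $s^k\in\partial\phi(w^k)$ such that*

$$
D_k(x^k-x^{k+1})=Sx^{k+1}+\big(\nabla H(u^k),0,s^k\big). \tag{3.2}
$$

*Proof* By Step 5, $v^{k+1}=Bu^{k+1}+\rho^{-1}b^k$. Hence the three components of (3.2) are

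$$
\begin{aligned}
\delta_k(u^k-u^{k+1})&=\rho B^*(Bu^{k+1}-w^k+\rho^{-1}b^k)+\nabla H(u^k),\\
\rho(v^k-v^{k+1})&=\rho(w^k-Bu^{k+1}),\\
\beta(w^{k-1}-w^k)&=-b^k+s^k.
\end{aligned}
$$

The first is the optimality condition for $u^{k+1}$. The second follows from the formulas for $v^k$ and $v^{k+1}$. The third is the optimality condition for $w^k$, since $b^k=b^{k-1}+\rho(Bu^k-w^k)$. □

**Theorem 3.3** *Suppose that (1.1) has a solution and that $\delta_k$ does not tend to infinity. Then the BOSVS iterates $(u^k,w^k,b^k)$ converge to a point $(u^*,w^*,b^*)$ satisfying (1.3). Consequently, $u^*$ solves (1.1) and $(u^*,w^*)$ solves (1.2).*

*The hypothesis on $\delta_k$ holds automatically when Step 3′ is used with the BB choice (2.1), or with any choice satisfying (2.2).*

*Proof* The last assertion follows from Lemma 3.1(II) and (III). By Lemma 3.1(II), there is $K\ge2$ with $\delta_{k+1}\le\delta_k$ for $k\ge K$. Since $\delta_k$ never falls below the initial $\delta_{\min}$, the norms $\|\cdot\|_k$ are uniformly equivalent to $\|\cdot\|$.

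Since (1.1) has a solution, a stationary point exists. Let $\bar x$ be any such point, and put

$$
E_k=\|x^k-\bar x\|_k^2,\qquad p_k=\|x^{k+1}-x^k\|_k^2,\qquad a_k=\|A(u^{k+1}-u^k)\|^2.
$$

Subtract (3.1) from (3.2) and take the inner product with $x^{k+1}-\bar x$. The skew term vanishes, leaving

$$
\langle D_k(x^k-x^{k+1}),x^{k+1}-\bar x\rangle
=\langle A(u^k-\bar u),A(u^{k+1}-\bar u)\rangle+\langle s^k-\bar s,w^k-\bar w\rangle\ \ge\ -\tfrac14a_k,
$$

by the inequality $\langle y,z\rangle\ge-\frac14\|y-z\|^2$ and the monotonicity of $\partial\phi$. The left side equals $\frac12(E_k-\|x^{k+1}-\bar x\|_k^2-p_k)$. Since $\delta_{k+1}\le\delta_k$, we obtain

$$
E_{k+1}+p_k\le E_k+\tfrac12a_k\qquad(k\ge K). \tag{3.3}
$$

Now consider the line search. The second component of (3.2) gives $Bu^{k+1}-w^k=v^{k+1}-v^k$, so $\Delta_k\le\sigma p_k-a_k$. Since $0\le\bar\eta_k\le1$, $Q_{k+1}\ge-C/k^2$, and $\sum_{k\ge1}k^{-2}<2$, it follows that

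$$
\sum_{k=K}^n(\sigma p_k-a_k)\ \ge\ \sum_{k=K}^n\Delta_k
=Q_{n+1}-Q_K+\sum_{k=K}^n(1-\bar\eta_k)Q_k\ \ge\ -Q_K-2C. \tag{3.4}
$$

Sum (3.3) and use (3.4) to get

$$
E_{n+1}+\Big(1-\frac\sigma2\Big)\sum_{k=K}^np_k\ \le\ E_K+\tfrac12Q_K+C\qquad(n\ge K).
$$

As $\sigma<2$, the sequence $x^k$ is bounded and $\sum p_k<\infty$. Thus $x^{k+1}-x^k\to0$, and $\sum a_k<\infty$ by (3.4).

Let $x^k\to x^*=(u^*,v^*,w^*)$ along a subsequence. Along it, $x^{k+1}\to x^*$ as well, and the left side of (3.2) tends to zero. Hence (3.2) shows that $s^k$ converges along the subsequence to some $s^*$ with

$$
0=Sx^*+(\nabla H(u^*),0,s^*).
$$

Passing to the limit in $\phi(w)\ge\phi(w^k)+\langle s^k,w-w^k\rangle$ gives $s^*\in\partial\phi(w^*)$. Therefore $x^*$ is stationary, and we may take $\bar x=x^*$ in (3.3). For every $j\ge K$, this yields

$$
\limsup_{n\to\infty}E_n\ \le\ E_j+\tfrac12\sum_{k\ge j}a_k.
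$$

The right side tends to zero as $j$ runs through the subsequence. So the whole sequence $x^k$ converges to $x^*$, and $b^k=\rho(v^k-w^k)$ converges to $b^*=\rho(v^*-w^*)$. Since $x^*$ is stationary, $(u^*,w^*,b^*)$ satisfies (1.3). □

## 4 Connection with earlier analyses

Equation (3.2) is a forward-backward step in the metric $D_k$: the gradient of $H$ is evaluated at the old point, while $S$ and $\partial\phi$ are evaluated at the new one. The ideas behind it have a long history.

The variable $w+\rho^{-1}b$ is the Douglas-Rachford variable of Gabay [7], used by Eckstein and Bertsekas [6] to identify ADMM with a proximal point method. Bredies and Sun [2] and Sun, Yuan, Zhang, and Zhao [14] gave proximal point forms of preconditioned ADMM; the scheme in [14] also places the multiplier update between the two minimizations, as our shift of the index of $w$ does. Writing optimality conditions as a monotone operator plus a skew operator follows Briceño-Arias and Combettes [3]. The last paragraph of our proof is the usual Opial and quasi-Fejér argument [5, 12].

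Variable metrics are treated in [8] for proximal ADMM and in [11] for the degenerate proximal point method. Those results assume positive semidefinite proximal terms. The proximal term in the BOSVS update of $u$ has matrix $\delta_kI-A^*A$, which may be indefinite, so they do not apply directly. What the present proof adds is the explicit diagonal form (3.2) for BOSVS, together with the observation that the line search controls the linearization error by the step length in that same metric.

Compared with [4], the proof dispenses with the following work.

- The three error identities and their recombination, (3.9)–(3.14) in [4], are replaced by one inner product, in which skewness removes the coupling.
- The decrease in (3.3) is the entire squared step. No separate estimate of $b^{k+1}-b^k$ is needed.
- The subgradients converge along the subsequence because they appear in (3.2). Local boundedness of $\partial\phi$ and a second extraction of a subsequence are not needed.
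- The quantity $Q_k$ is not part of the energy and is used only in (3.4). In [4], the final limit is taken in an inequality that contains $Q_j$ on its right side. That step also requires an upper estimate for $Q_j$, which the line search test does not supply.

## 5 Examples

Both examples use $N=M=d=1$, $A=1$, $f=0$, $B=0$, and $\phi=|\cdot|$, with $u^1=1$ and $w^1=b^1=0$. The unique solution of (1.1) is $u=0$, and the iteration reduces to

$$
w^k=b^k=0,\qquad u^{k+1}=(1-\delta_k^{-1})u^k.
$$

**Example 5.1** (The hypothesis on $\delta_k$ cannot be omitted under Step 3.) Take $\sigma=1/2$, $\tau=2$, the initial value $\delta_{\min}=4$, and the BB choice (2.1). These choices are admissible in [4]. The BB quotient is at most $1$, so Lemma 3.1(I) gives $\delta_k=\delta_{\min}$ in every iteration. Since $\delta_1=4>\delta_0$, Step 3 doubles $\delta_{\min}$. Then $\delta_2>\delta_1$, and by induction $\delta_k=2^{k+1}$. Hence, for all $k$,

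$$
u^k=\prod_{i=1}^{k-1}\big(1-2^{-i-1}\big)\ \ge\ 1-\sum_{i\ge1}2^{-i-1}=\frac12,
$$

and the iterates do not approach the solution. With Step 3′, the same data give $\delta_k=4$ and $u^k=(3/4)^{k-1}\to0$.

**Example 5.2** (The value $\sigma=2$ cannot be allowed.) Take $\sigma=2$ and $\delta_{0,k}=\delta_{\min}=1/2$. Then $\Delta_k=0$, every trial value is accepted, and neither safeguard acts. The iterates satisfy $u^{k+1}=-u^k$ and do not converge.

## 6 Conclusion

In suitable variables, BOSVS is the single equation (3.2), and its convergence follows from the estimate (3.3) and the summed line search condition (3.4). When a minimizer exists, the iterates converge to a solution and a multiplier for every $\sigma\in(0,2)$, provided that $\delta_k$ does not tend to infinity. The safeguard printed in [4] does not ensure this proviso, but Step 3′ with the BB initial step does.
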